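# A TELESCOPING PROOF OF CONVERGENCE FOR GENERAL VARIATIONAL INCLUSIONS AND RESOLVENT EQUATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the two existence and convergence theorems of Liu, Ume and Kang for general variational inclusions in Hilbert spaces. We keep their Lipschitz and monotonicity assumptions and their restrictions on the resolvent parameter, after correcting a misprint that makes one printed case false. One chain of inequalities bounds the steps of their iteration by the decrease of its residual, and both theorems follow by summation. The same proof allows variable relaxation parameters in $(0,1]$ with divergent sum.

*Mathematics Subject Classification:* 49J40, 47J20.

*Key words and phrases:* variational inclusion, resolvent equation, residual, telescoping sum.

## 1. Introduction

Variational inequalities describe many constrained problems of mechanics, economics and optimization. Replacing the normal cone of the constraint set by a maximal monotone mapping leads to variational inclusions. For these, one often proves solvability by showing that a resolvent iteration converges.

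Hassouni and Moudafi [5] treated inclusions involving a subdifferential, Verma [12] applied projections to relaxed Lipschitz and relaxed monotone operators, and Noor [11] applied resolvent equations to set-valued inclusions. Liu, Ume and Kang [8] unified these results in their Theorems 4.1 and 4.2; see [2], [7] for related schemes. Their proof, the only one we know of these two theorems, begins with the equivalence of three formulations of the problem. It then subtracts consecutive instances of the iteration, extracts a sequence of contraction factors, and studies its limit. The estimate is carried out again for the second theorem.

In this paper we follow the residual of the resolvent equation instead. Each step points directly against the residual, so adding it to the residual reduces the norm by exactly the length of the step. Under the hypotheses of [8], this leads to a single telescoping inequality, (4.4) below. No equivalence lemma or contraction factor is needed, and the second theorem requires only one further line of estimates. The relaxation parameter does not appear in (4.4), so it may vary in $(0,1]$, provided that its sum diverges. We read condition (4.5) of [8] with a misprint corrected; Remark 3.1 shows that the correction is necessary.

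The tools are classical. Bounding a step by the decrease of a nonnegative function is the idea of Caristi [3], used for nonlinear equations by Downing and Kirk [4]; compare Altman [1]. The monotonicity of residuals along relaxed iterations is familiar from Ishikawa [6]. The selection rule comes from Nadler [10], and the elementary estimates (4.3) and the verification that $x\in Au$ are as in [8]. What we add is the chain (4.4), which replaces the rest of the convergence argument.

## 2. Preliminaries

Let $H$ be a real Hilbert space, $CB(H)$ the family of its nonempty closed bounded subsets, and $\mathcal H$ the Hausdorff metric on $CB(H)$. We are given $f\in H$, mappings $g:H\to H$, $N:H\times H\times H\to H$ and $A,B,C:H\to CB(H)$, and a maximal monotone mapping $M:H\to 2^H$. The *general variational inclusion* of [8] asks for $u\in H$, $x\in Au$, $y\in Bu$, $z\in Cu$ with

$$f\in N(x,y,z)+M(gu). \tag{2.1}$$

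DEFINITION 2.1. For $\rho>0$, the *resolvent* of $M$ is $J_M=(I+\rho M)^{-1}$. We put $R_M=I-J_M$.

By Minty's theorem [9], $J_M$ is single-valued, defined on all of $H$, and nonexpansive. The *general resolvent equation* asks for $w,u\in H$, $x\in Au$, $y\in Bu$, $z\in Cu$ with

$$N(x,y,z)+\rho^{-1}R_Mw=f. \tag{2.2}$$

DEFINITION 2.2. The mapping $g$ is *strongly monotone* with constant $\sigma>0$ if $\langle gu-gv,u-v\rangle\ge\sigma\|u-v\|^2$ for all $u,v\in H$. The mapping $A$ is *$H$-Lipschitz continuous* with constant $\mu>0$ if $\mathcal H(Au,Av)\le\mu\|u-v\|$ for all $u,v\in H$. Lipschitz continuity of $N$ in one argument is understood uniformly in the other two.

DEFINITION 2.3. In the following conditions $u,v\in H$ are arbitrary, and the dots stand for arbitrary elements of $H$, the same in both terms.

(i) $A$ is *strongly monotone* in the first argument of $N$ with constant $\alpha>0$ if
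$$\langle N(x,\cdot,\cdot)-N(x',\cdot,\cdot),u-v\rangle\ge\alpha\|u-v\|^2\quad (x\in Au,\ x'\in Av).$$

(ii) $B$ is *relaxed Lipschitz* in the second argument of $N$ with constant $c>0$ if
$$\langle N(\cdot,y,\cdot)-N(\cdot,y',\cdot),u-v\rangle\le-c\|u-v\|^2\quad (y\in Bu,\ y'\in Bv).$$

(iii) $C$ is *relaxed monotone* in the third argument of $N$ with constant $d>0$ if
$$\langle N(\cdot,\cdot,z)-N(\cdot,\cdot,z'),u-v\rangle\ge-d\|u-v\|^2\quad (z\in Cu,\ z'\in Cv).$$

Square roots occurring in hypotheses are understood to be real. For any sequence we write $\Delta s_n=s_{n+1}-s_n$. Expanding the square shows that, for $h,p\in H$ and real $s,t$,

$$\langle p,h\rangle\ge s\|h\|^2,\quad \|p\|\le t\|h\|\quad\Longrightarrow\quad\|h-p\|^2\le(1-2s+t^2)\|h\|^2. \tag{2.3}$$

## 3. Iterative algorithms

We first reduce the restrictions placed on $\rho$ in [8] to one inequality.

LEMMA 3.1. *Let $k,L\ge0$, $P\ge\alpha>0$ and $\rho>0$ satisfy $k+\rho L<1$. Put $D=P^2-L^2$, $E=\alpha-(1-k)L$ and $K=k(2-k)$. Assume one of the following:*

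(a) $D>0$ *and* $|\rho-E/D|<\sqrt{E^2-KD}/D$;

(b) $D=0$, $E>0$ *and* $\rho>K/(2E)$;

(c) $D<0$ *and* $|\rho-E/D|>\sqrt{E^2-KD}/|D|$.

*Then*

$$k+\rho L+\sqrt{1-2\rho\alpha+\rho^2P^2}<1. \tag{3.1}$$

*Proof.* Let $Q=D\rho^2-2E\rho+K$. Since $DQ=(D\rho-E)^2-(E^2-KD)$, both (a) and (c) give $Q<0$, and (b) gives it directly. But
$$Q=(1-2\rho\alpha+\rho^2P^2)-(1-k-\rho L)^2,$$
where the first bracket is at least $(1-\rho\alpha)^2$ and $1-k-\rho L>0$. Taking square roots gives (3.1). □

REMARK 3.1. Take $P=\beta\mu$. Conditions (4.3)–(4.5) of [8] are (a)–(c) with $L=\eta\xi+ab$, and conditions (4.18)–(4.20) there are (a)–(c) with $L=m$. We have dropped an unneeded inequality on $|E|$ from (a), and we have corrected one misprint: the radicand in [8, (4.5)] has $\alpha^2$ where $\alpha$ is meant, as [8, (4.14), (4.20)] show.

With $\alpha^2$ the theorem is false. Take $H=\mathbb R$, $M=0$, $g=I$, $Au=Bu=Cu=\{u\}$, $N(x,y,z)=2x-3y+z$ and $\rho=1/5$. Then $k=0$, $\alpha=P=2$ and $L=4$, so $k+\rho L<1$, and the printed condition reads $|1/5-1/6|>0$. All printed hypotheses hold, yet (2.2) reduces to $0=f$ and has no solution for $f=1$.

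In fact, (3.1) forces $1-\rho\alpha<1-k-\rho L$, hence $L<\alpha\le P$. So only case (a) ever occurs.

ALGORITHM 3.1. Suppose that $J_M(H)\subseteq g(H)$, and let $\lambda_n\in(0,1]$ satisfy $\sum\lambda_n=\infty$. Starting from any $w_0\in H$, choose for $n\ge0$ points $u_n\in H$, $x_n\in Au_n$, $y_n\in Bu_n$, $z_n\in Cu_n$ and $w_{n+1}\in H$ such that

$$gu_n=J_Mw_n, \tag{3.2}$$

$$\begin{aligned}
\|\Delta x_n\|&\le(1+(n+1)^{-1})\,\mathcal H(Au_n,Au_{n+1}),\\
\|\Delta y_n\|&\le(1+(n+1)^{-1})\,\mathcal H(Bu_n,Bu_{n+1}),\\
\|\Delta z_n\|&\le(1+(n+1)^{-1})\,\mathcal H(Cu_n,Cu_{n+1}),
\end{aligned} \tag{3.3}$$

$$w_{n+1}=w_n-\lambda_ne_n,\quad\text{where}\quad e_n=w_n-gu_n+\rho(N_n-f),\quad N_n=N(x_n,y_n,z_n). \tag{3.4}$$

These choices are possible. The range condition supplies $u_n$. Since $\operatorname{dist}(x_n,Au_{n+1})\le\mathcal H(Au_n,Au_{n+1})$, a suitable $x_{n+1}$ exists; if the right side is zero, take $x_{n+1}=x_n$. The same applies to $y_{n+1}$ and $z_{n+1}$.

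REMARK 3.2. For constant $\lambda_n=\lambda$, this is exactly Algorithm 3.1 of [8]. By (3.2), the vector $e_n$ is $\rho$ times the residual of (2.2) at the $n$th iterate.

## 4. Existence and convergence theorems

We now prove that Algorithm 3.1 converges. By Lemma 3.1 and Remark 3.1, the two theorems below contain Theorems 4.1 and 4.2 of [8], with the misprint corrected.

THEOREM 4.1. *Let $g$ be strongly monotone with constant $\sigma$ and Lipschitz continuous with constant $\delta$, and let $M$ be maximal monotone with $J_M(H)\subseteq g(H)$. Let $N$ be Lipschitz continuous in its three arguments with constants $\beta,\eta,a$, and let $A,B,C$ be $H$-Lipschitz continuous with constants $\mu,\xi,b$. Let $A$ be strongly monotone in the first argument of $N$ with constant $\alpha\le\beta\mu$. Put $L=\eta\xi+ab$, and suppose that $\rho>0$ satisfies*

$$k+\ell<1,\quad\text{where}\quad k=2\sqrt{1-2\sigma+\delta^2},\quad \ell=\rho L+\sqrt{1-2\rho\alpha+\rho^2\beta^2\mu^2}. \tag{4.1}$$

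*Then, for every $f\in H$, the sequences $w_n,u_n,x_n,y_n,z_n$ of Algorithm 3.1 converge strongly to points $w,u\in H$, $x\in Au$, $y\in Bu$, $z\in Cu$. These points satisfy $w=gu+\rho f-\rho N(x,y,z)$ and solve (2.1) and (2.2).*

*Proof.* The strict inequality (4.1) survives a small increase of $\mu,\xi,b$. Make such an increase, and recompute $L$ and $\ell$. Then (3.3) gives, for all large $n$,

$$\|\Delta x_n\|\le\mu\|\Delta u_n\|,\qquad\|\Delta y_n\|\le\xi\|\Delta u_n\|,\qquad\|\Delta z_n\|\le b\|\Delta u_n\|. \tag{4.2}$$

Fix such an $n$ and put $h=\Delta u_n$. Changing one argument of $N$ at a time, write $\Delta N_n=v_1+v_2+v_3$, where $v_i$ is the increment due to the $i$th argument. By the hypotheses and (4.2),
$$\langle v_1,h\rangle\ge\alpha\|h\|^2,\qquad\|v_1\|\le\beta\mu\|h\|,\qquad\|v_2+v_3\|\le L\|h\|.$$
Applying (2.3) to $p=\Delta(gu_n)$ and to $p=\rho v_1$, we get

$$\|h-\Delta(gu_n)\|\le\tfrac k2\|h\|,\qquad\|h-\rho\Delta N_n\|\le\ell\|h\|. \tag{4.3}$$

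By (3.4), the vector $e_n+\Delta w_n$ equals $(1-\lambda_n)e_n$, and it differs from $e_{n+1}$ by $\Delta(gu_n)-\rho\Delta N_n$. Using (4.3) in the first and last steps, and the nonexpansiveness of $J_M$ in the second, we obtain

$$\begin{aligned}
(1-\tfrac k2)\|\Delta u_n\|&\le\|\Delta(gu_n)\|\le\|\Delta w_n\|=\|e_n\|-\|e_n+\Delta w_n\|\\
&\le\|e_n\|-\|e_{n+1}\|+(\tfrac k2+\ell)\|\Delta u_n\|.
\end{aligned} \tag{4.4}$$

The two ends of (4.4) give $(1-k-\ell)\|\Delta u_n\|\le\|e_n\|-\|e_{n+1}\|$. The right side telescopes, so $\sum\|\Delta u_n\|<\infty$. By (4.4) and (4.2), the increments of $w_n,x_n,y_n,z_n$ are then summable in norm as well. Hence the five sequences have limits $w,u,x,y,z$. Since $Au$ is closed and
$$\operatorname{dist}(x,Au)\le\|x-x_n\|+\mu\|u_n-u\|\to0,$$
we have $x\in Au$. Likewise $y\in Bu$ and $z\in Cu$.

By continuity, $gu=J_Mw$ and $e_n\to w-gu+\rho(N(x,y,z)-f)$. This limit is zero, because $\sum\lambda_n\|e_n\|=\sum\|\Delta w_n\|<\infty$ while $\sum\lambda_n=\infty$. Thus
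$$\rho\,(f-N(x,y,z))=w-gu=R_Mw\in\rho M(J_Mw)=\rho M(gu),$$
which gives the formula for $w$, (2.2) and (2.1). □

REMARK 4.1. The geometric rate implicit in [8] is retained. Let $\varepsilon=1-k-\ell$, computed with the increased constants. For all large $n$, (4.4) gives
$$\|e_{n+1}\|\le\Big(1-\frac{\varepsilon\lambda_n}{1-k/2}\Big)\|e_n\|,\qquad\|u_n-u\|\le\frac{\|e_n\|}{\varepsilon}.$$
The first bound follows by inserting $\|\Delta u_n\|\le\lambda_n\|e_n\|/(1-k/2)$ into the last member of (4.4), and the second by summation. For constant $\lambda_n$, both $\|e_n\|$ and $\|u_n-u\|$ therefore decay geometrically.

THEOREM 4.2. *Let $g,M,N,A,B,C$ satisfy the assumptions of Theorem 4.1 other than (4.1). Assume also that $B$ is relaxed Lipschitz in the second argument of $N$ with constant $c\le\eta\xi$, and that $C$ is relaxed monotone in the third argument of $N$ with constant $d$. If (4.1) holds with $L$ replaced by*
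$$m=\sqrt{1-2c+\eta^2\xi^2}+\sqrt{1+2d+a^2b^2},$$
*then all conclusions of Theorem 4.1 hold.*

*Proof.* The preceding proof used only two facts about $L$: it depends continuously on $\xi$ and $b$, and $\|v_2+v_3\|\le L\|h\|$. The first is clear for $m$. For the second, (2.3) with $(p,s,t)=(-v_2,c,\eta\xi)$ and with $(p,s,t)=(v_3,-d,ab)$ gives
$$\|v_2+v_3\|\le\|h+v_2\|+\|h-v_3\|\le m\|h\|.\qquad\square$$

REMARK 4.2. Since $gu_n+R_Mw_n=w_n$, the update in Algorithm 3.2 of [8] simplifies to $w_{n+1}=w_n-(\lambda/\rho)e_n$. Under the hypotheses of either theorem above, that algorithm therefore converges as well whenever $\lambda\le\rho$.
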